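# Privacy in elections: How *large* is "large"? Tight leakage bounds for independent voters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much published tallies help an adversary who already holds a separate forecast for each voter. The law of large electorates of McIver, Rabehaja, Wen and Morgan says that leakage disappears as the electorate grows, assuming uniformly random votes and a fixed number of candidates. We assume only that the votes are independent.

For $n\ge1$ voters and $m\ge2$ candidates, we show that tallies multiply the expected number of correctly guessed votes by $1+\Theta(m/\sqrt n)$ in the worst case, with absolute constants. For this privacy question the law therefore holds over all independent priors exactly when $n/m^2\to\infty$, whereas $n/(m\ln m)\to\infty$ suffices if only the winner is announced. For fixed $m$, the worst-case expected number of extra correct guesses is asymptotic to $\sqrt{(m-1)n/(2\pi)}$. We also obtain tight bounds for two ways of reporting ranked ballots.

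## 1. Introduction

A secret ballot hides each vote, but the count must be made public. The usual reassurance is that one vote is lost among many. How many are needed depends on what is published, and also on what an observer knew beforehand.

McIver, Rabehaja, Wen and Morgan [9] made this reassurance precise using Quantitative Information Flow. Their law of large electorates [9, Theorem 5.1] states that the multiplicative leakage of the tallies tends to 1. For the number of correctly guessed votes they estimate it as $1+\sqrt{2m\ln m/n}$, and they prove that the tallies leak no more than the winner's name does [9, Theorem 5.2]. All of this assumes a uniform prior.

An observer may know much more. Party membership or canvassing records can suggest that one voter is choosing between two minor candidates, while another would never consider either. The second voter then gives the first no cover at all.

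Does the law survive such knowledge? If so, how large must the electorate be?

We answer both questions for arbitrary *independent* priors, which may differ between voters and may contain zero probabilities. Our contributions are as follows.

1. We prove that an exact count in $k$ categories carries at most $3(k-1)$ nats about the individual ballots, summed over all voters (Theorem 4.2). An adversary who would guess $V$ ballots correctly on average thereby gains at most $\frac72\sqrt{(k-1)V}$ more (Theorem 4.3).
2. We determine the worst-case leakage for this question up to absolute constants, for all numbers of voters and of equally sized categories (Theorem 4.4). For fixed $k$ we find the exact asymptotic constant of the additive leakage (Theorem 4.5).
3. For first-past-the-post we deduce that the threshold is $n\gg m^2$, and that tallies can leak unboundedly more than the winner (Theorems 5.1 and 5.2). For fixed $m$ we also settle the two single-voter questions of [9]. One of them obeys the law over all independent priors, and the other does so only for $m=2$ (Theorem 5.3).
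4. For instant run-off and the question of guessing whole rankings, the thresholds are $n\gg(m!)^2$ when rankings are tallied and $n\gg m\cdot m!$ when first preferences are tallied (Theorem 5.4).

Some restriction on the prior is unavoidable. If everyone votes for the same uniformly random candidate, the leakage is $m$ however many voters there are.

## 2. Related work

Bernhard et al. [2] measure vote privacy by entropy. We follow the gain-function approach of [9], whose estimates rest on the balls-into-bins analysis of Raab and Steger [10]. Liu et al. [8] show that a histogram of independent, identically distributed votes has distributional privacy loss of order $n^{-1/2}$ when the number of candidates is fixed.

A tally is equivalent to a shuffled list of votes. Jurado et al. [7] analyse the information flow of shuffling under a uniform prior. Su, Cheng and Wang [13] show that for a fixed common distribution on $k$ symbols, the mutual information between one input and the shuffled list is $(k-1)/(2n)+O(n^{-3/2})$. They treat differing distributions by extracting a component common to the users. The priors allowed here need not have such a component.

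Closest to our question is the work of Busa-Fekete et al. [4] on inferring labels from their sum. They allow record-specific priors and, for two categories, give distribution-dependent bounds of order $n^{-1/2}$, up to logarithms, on the advantage per record. To our knowledge, the tight dependence on the number of categories over all independent priors has not been determined before.

Our proofs borrow several ideas. The folding of a Fourier integral in Appendix A is due to Isaev, McKay and Zhang [6, Theorem 2.6], who used it to count Eulerian orientations. Turning per-record mutual information into a bound on expected gain is a standard method; see [3]. The expansion over subsets in Lemma B.2 follows the moment method of Schmidt, Siegel and Srinivasan [11]. Lemma D.1 is a local limit estimate of a familiar kind, and Shvets [12] proves a more precise one for two types of users with full support.

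## 3. Review of quantitative information flow

We use the framework of [1]. A secret $b$ has prior distribution $p$. An adversary chooses an action $w$ from a finite set $\mathcal W$ and receives gain $g(w,b)$. If a channel $C$ produces the observation $Y$, the prior and posterior vulnerabilities are
$$V=V_g[p]:=\max_w\mathbb E\,g(w,b),\qquad U=V_g[p\triangleright C]:=\mathbb E\max_w\mathbb E[g(w,b)\mid Y].$$
The multiplicative leakage is $\mathcal L_g[p,C]:=U/V$, and the additive leakage is $U-V$. Post-processing the observation cannot increase either. We write $H$ for entropy and $I$ for mutual information, both in nats.

### 3.1. Announcements as counting channels

There are $n\ge1$ voters and $m\ge2$ candidates. Voter $e$ casts a ballot $b_e$ from a set of $M$ possibilities.

**Definition 3.1.** Partition the possible ballots into $k\ge2$ non-empty categories. The *counting channel* announces how many cast ballots lie in each category. It is *balanced* if all categories have size $M/k$. Throughout, $d:=k-1$.

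Three channels of [9] are balanced counting channels:

- the first-past-the-post tallies $T$, with $k=M=m$;
- the tallies of full rankings $P$, with $k=M=m!$;
- the first-preference tallies $F$, with $k=m$ and $M=m!$.

The channel $W$ announces only the first-past-the-post winner, breaking ties by a fixed rule.

**Definition 3.2.** A gain function is *voter-additive* if $g(w,b)=\sum_e g_e(w,b_e)$ with every $g_e$ taking values in $[0,1]$. It is *separable* if, in addition, $\mathcal W=\prod_e\mathcal W_e$ and $g_e$ depends on $w$ only through $w_e$.

The three privacy questions of [9] are voter-additive. For $\alpha$, the adversary picks a voter and guesses that voter's ballot. For $\neg\alpha$, the adversary picks a voter and names a ballot that the voter did not cast. For $\#\alpha$, which is separable, the adversary guesses every ballot and scores the number of correct guesses.

We add the gain function $\alpha^j$, for which the adversary picks $j$ voters and scores the number of their ballots guessed correctly. Thus $\alpha^1=\alpha$ and $\alpha^n=\#\alpha$.

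## 4. Formalising privacy principles for informed adversaries

### 4.1. The uniform law of large electorates

Let $\mathcal I$ be the set of priors under which $b_1,\dots,b_n$ are independent, and put
$$\mathcal L_g[\mathcal I,C]:=\sup_{p\in\mathcal I}\mathcal L_g[p,C].$$

**Definition 4.1.** Consider a sequence of elections with $n\to\infty$, in which $m$ may vary. The channel $C$ satisfies the *uniform law of large electorates* wrt $g$ if $\mathcal L_g[\mathcal I,C]\to1$.

The entropy of a tally can grow like $\frac d2\ln n$. Our first result shows that only a bounded amount of it concerns voters individually.

**Theorem 4.2.** *Let $Y$ be the output of a counting channel. For every independent prior,*
$$\sum_e I(b_e;Y)\le 3d .$$

**Proof.** In Appendix A. □

The order is optimal for $n\ge d$. Let voter $e\le d$ choose fairly between categories $1$ and $e+1$, and fix all other ballots. The sum is then $d\ln2$.

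Our main upper bound compares posterior and prior vulnerability directly.

**Theorem 4.3.** *Consider a counting channel and an independent prior.*

1. *If $g$ is voter-additive, then $U\le V+\sqrt{6dV}+d$.*
2. *If $g$ is separable, then $U\le V+\frac72\sqrt{dV}$.*

**Proof.** In Appendix B. Part 1 comes from Theorem 4.2. Removing the term $d$ needs a separate counting argument when $V<d$. □

For $\#\alpha$ this yields the correct order in all parameters at once.

**Theorem 4.4.** *For every balanced counting channel $C$ and every $n\ge1$,*
$$\frac1{35}\min\Big\{k,\sqrt{\frac{kM}{n}}\Big\}\ \le\ \mathcal L_{\#\alpha}[\mathcal I,C]-1\ \le\ \frac72\min\Big\{k,\sqrt{\frac{kM}{n}}\Big\}.$$

**Proof.** In Appendix C. For the lower bound, half of the categories are used by voters whose ballots are very hard to guess, which keeps $V$ small. The other half are reserved for small groups, whose separate tallies are then exposed. □

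Leakage for $\#\alpha$ is continuous in the prior, so the supremum is unchanged if every ballot is required to have positive probability.

For the additive leakage we can identify the constant.

**Theorem 4.5.** *Fix a counting channel's ballots and categories, and let $n\to\infty$. For $g=\#\alpha$,*
$$\sup_{p\in\mathcal I}\,(U-V)=(1+o(1))\sqrt{\frac{dn}{2\pi}} .$$
*The same upper bound holds uniformly over all voter-additive gain functions.*

**Proof.** In Appendix D. □

### 4.2. Reporting in small samples

Results are often published by polling place. The total loss is then controlled by the average batch size, even if some batches are tiny.

**Corollary 4.6.** *Split the voters into $B$ fixed batches, each reported through a counting channel with $k$ categories. For every independent prior and separable gain function,*
$$U\le V+\tfrac72\sqrt{BdV}.$$

**Proof.** A voter's posterior depends only on the report of that voter's batch, so $U$ and $V$ are sums over batches. Apply Theorem 4.3(2) to each batch, and then Cauchy–Schwarz. □

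## 5. Case studies

### 5.1. First-past-the-post

We begin with the counterpart of [9, Theorem 5.1].

**Theorem 5.1.** *For all $n\ge1$ and $m\ge2$,*
$$1+\frac{m}{35\sqrt n}\le\mathcal L_{\#\alpha}[\mathcal I,T]\le1+\frac{7m}{2\sqrt n}.$$
*Hence $T$ satisfies the uniform law wrt $\#\alpha$ if and only if $n/m^2\to\infty$.*

**Proof.** Put $k=M=m$ in Theorem 4.4. □

The estimate of [9] does survive for the winner, as an upper bound with a correction term.

**Theorem 5.2.** *For every independent prior $p$,*
$$\mathcal L_{\#\alpha}[p,W]\le1+\sqrt{\frac{2m\ln m}{n}}+\frac{m\ln m}{3n}.$$
*The same bound holds for $T$ if the votes are also identically distributed. If $m\ln m\ll n\ll m^2$, then $\mathcal L_{\#\alpha}[\mathcal I,W]\to1$ while $\mathcal L_{\#\alpha}[\mathcal I,T]\to\infty$.*

**Proof.** Let $Y$ be the winner. Independence gives $\sum_eI(b_e;Y)\le H(Y)\le\ln m$. Apply Lemma B.1 and use $V\ge n/m$.

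For identically distributed votes, each voter's posterior probability of having chosen $c$ is $c$'s share of the tally. Guessing the winner is then optimal, so $T$ and $W$ leak equally, as in [9, Theorem 5.2]. The last claim follows from the first and Theorem 5.1. □

The equality of leakages in [9] thus depends on the voters being alike. The next result concerns an adversary who selects targets after seeing the tallies.

**Theorem 5.3.**

1. *For $m\ge3$ and $1\le j\le n$,*
$$1+\frac1{\sqrt{2j}}\le\mathcal L_{\alpha^j}[\mathcal I,T]\le1+\frac{\sqrt6\,m}{\sqrt j}+\frac{m^2}{j}.$$
2. *For fixed $m$, the channel $T$ satisfies the uniform law wrt $\neg\alpha$. It does so wrt $\alpha$ if and only if $m=2$.*
3. *For fixed $m$ and $\varepsilon>0$, we have $\mathcal L_\alpha[p,T]\to1$ uniformly over independent priors in which every voter chooses every candidate with probability at least $\varepsilon$.*

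**Proof.** In Appendix E. □

For fixed $m\ge3$, the worst-case leakage is therefore governed by the number of targets, whatever the size of the electorate.

### 5.2. Instant run-off elections

Here $\#\alpha$ counts the complete rankings guessed correctly. The following sharpens the corresponding case of [9, Theorem 5.4].

**Theorem 5.4.** *For all $n\ge1$ and $m\ge2$, with the constants of Theorem 4.4,*
$$\mathcal L_{\#\alpha}[\mathcal I,P]=1+\Theta\Big(\frac{m!}{\sqrt n}\Big),\qquad \mathcal L_{\#\alpha}[\mathcal I,F]=1+\Theta\Big(\min\Big\{m,\sqrt{\frac{m\cdot m!}{n}}\Big\}\Big).$$
*The uniform law wrt $\#\alpha$ holds for $P$ if and only if $n/(m!)^2\to\infty$, and for $F$ if and only if $n/(m\cdot m!)\to\infty$.*

**Proof.** Apply Theorem 4.4 with $(k,M)=(m!,m!)$ and $(k,M)=(m,m!)$. □

Under the uniform prior, $F$ has the same multiplicative leakage as $T$, because the lower preferences divide both vulnerabilities by $(m-1)!$. So $n\gg m\ln m$ suffices for that prior, by Theorem 5.2. Knowledge of individual voters raises the requirement to $n\gg m\cdot m!$.

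## 6. Discussion and conclusions

For the expected number of correctly guessed ballots, the law of large electorates holds over all independent priors, but it can take effect much later than the uniform prior suggests.

| Report | Sufficient for the uniform prior | Necessary and sufficient over all independent priors |
|---|---|---|
| Tallies $T$ | $n\gg m\ln m$ | $n\gg m^2$ |
| First preferences $F$ | $n\gg m\ln m$ | $n\gg m\cdot m!$ |
| Full rankings $P$ | $n\gg m!\ln(m!)$ | $n\gg(m!)^2$ |

These are guarantees about averages, and an individual can still be exposed. However, by (7) below, the expected number of voters whose posterior moves by at least $\varepsilon$ in total variation is at most $3d/(2\varepsilon^2)$, for every $n$.

Votes are sometimes independent only conditionally on a hidden variable, such as a regional swing. Conditioning and Jensen's inequality then show that Theorem 4.3 holds with $V$ replaced by the average vulnerability to an adversary who is told that variable.

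We have not optimised the constants in Theorem 4.4. We also do not know whether Theorem 4.5 remains valid when $k$ grows with $n$.

## Detailed proofs

Let $X_e\in\{1,\dots,k\}$ be the category of $b_e$, and put $p_{ec}:=\Pr[X_e=c]$. Let $u_1,\dots,u_d$ be the unit vectors of $\mathbb R^d$, and let $u_k:=0$. As $n$ is public, we identify the report with $Y=\sum_eu_{X_e}\in\mathbb Z^d$.

Write $\mu$ and $\Sigma$ for the mean and covariance of $Y$, and put $\omega_{cc'}:=\sum_ep_{ec}p_{ec'}$. For $x\in\mathbb R^d$, with the convention $x_k=0$,
$$x^\top\Sigma x=\sum_e\operatorname{Var}(x_{X_e})=\sum_{c<c'}\omega_{cc'}(x_c-x_{c'})^2.\tag1$$

### Appendix A. Proof of Theorem 4.2

We compare the entropy of the full tally with that of a random quarter of the electorate. Both are estimated by the same determinant, which then cancels.

Let $A$ contain each voter independently with probability $1/4$. For each value of $A$, let $Y_A:=\sum_{e\in A}u_{X_e}$. Put $D:=\det(\Sigma+\mathrm{Id}/12)$.

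**Lemma A.1.** $\ \frac34\sum_eI(b_e;Y)\le H(Y)-\mathbb E_AH(Y_A)$.

**Proof.** For fixed $A$, the chain rule and independence give
$$\sum_{e\notin A}I(b_e;Y)\le I\big((b_e)_{e\notin A};Y\big)=H(Y)-H(Y_A).$$
Now average over $A$. □

**Lemma A.2.** $\ H(Y)\le\frac12\ln D+\frac d2(1+\ln2\pi)$.

**Proof.** Add to $Y$ an independent uniform point of $[0,1]^d$. The sum has differential entropy $H(Y)$ and covariance $\Sigma+\mathrm{Id}/12$. The Gaussian has the largest differential entropy for a given covariance [5], and its entropy is the stated bound. □

**Lemma A.3.** $\ \mathbb E_AH(Y_A)\ge\frac12\ln D-\frac d2\ln\pi-\frac d{12}$.

**Proof.** For $\theta\in[-\pi,\pi]^d$, set $\theta_k=0$ and $\chi_e(\theta):=\sum_cp_{ec}\exp(\mathrm i\theta_c)$. Then
$$1-|\chi_e(\theta)|^2=2\sum_{c<c'}p_{ec}p_{ec'}\big(1-\cos(\theta_c-\theta_{c'})\big).$$
Let $\|y\|$ be the distance from $y$ to $2\pi\mathbb Z$. We have $1-\cos y\ge2\|y\|^2/\pi^2$ and $\|\theta_c-\theta_{c'}\|\ge\big||\theta_c|-|\theta_{c'}|\big|$. Following [6], fold the circle by putting $x_c:=|\theta_c|/\pi$. By (1),
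$$\sum_e\big(1-|\chi_e(\theta)|^2\big)\ge4\,x^\top\Sigma x.\tag2$$
If $\theta$ is uniform on $[-\pi,\pi]^d$, then $x$ is uniform on $[0,1]^d$. Jensen's inequality gives $H(Y_A)\ge-\ln\sum_t\Pr[Y_A=t]^2$. Therefore
$$\begin{aligned}
\exp\big(-\mathbb E_AH(Y_A)\big)
&\le\mathbb E_A\sum_t\Pr[Y_A=t]^2&&\text{“Jensen”}\\
&=\mathbb E_\theta\,\mathbb E_A\prod_{e\in A}|\chi_e(\theta)|^2&&\text{“Parseval”}\\
&=\mathbb E_\theta\prod_e\Big(1-\tfrac14\big(1-|\chi_e(\theta)|^2\big)\Big)&&\text{“definition of }A\text{”}\\
&\le\int_{[0,1]^d}\exp(-x^\top\Sigma x)\,\mathrm dx&&\text{“}1-y\le\exp(-y)\text{ and (2)”}\\
&\le\exp(d/12)\int_{\mathbb R^d}\exp\big(-x^\top(\Sigma+\mathrm{Id}/12)x\big)\,\mathrm dx&&\text{“}|x|^2\le d\text{ on the cube”}\\
&=\exp(d/12)\,\pi^{d/2}D^{-1/2}.
\end{aligned}$$
Taking logarithms gives the claim. □

Together the three lemmas give
$$\sum_eI(b_e;Y)\le\frac43\Big(\frac7{12}+\frac12\ln(2\pi^2)\Big)d<2.77\,d,$$
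which proves Theorem 4.2. □

### Appendix B. Proof of Theorem 4.3

**Lemma B.1.** *Let $Y$ be the output of any channel, and let $J:=\sum_eI(b_e;Y)$. For voter-additive $g$,*
$$U\le V+\sqrt{2JV}+J/3.$$

**Proof.** Fix an observation and an action $w$. Let $p_e$ and $q_e$ be the prior and posterior laws of $b_e$, and let $\lambda>0$. The variational inequality for relative entropy gives the first bound below. The second uses $0\le g_e\le1$ and $\ln(1+y)\le y$.
$$\begin{aligned}\lambda\,\mathbb E_{q_e}g_e(w,\cdot)&\le\mathrm{KL}(q_e\|p_e)+\ln\mathbb E_{p_e}\exp(\lambda g_e(w,\cdot))\\&\le\mathrm{KL}(q_e\|p_e)+(\exp(\lambda)-1)\,\mathbb E_{p_e}g_e(w,\cdot).\end{aligned}$$
Sum over $e$, maximise over $w$ and average over observations. This yields
$$\lambda U\le J+(\exp(\lambda)-1)V.$$
For $0<\lambda<3$ we have $\exp(\lambda)-1-\lambda\le\lambda^2/(2-2\lambda/3)$. Taking $1/\lambda=a+1/3$ with $a>0$ gives
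$$U-V\le J/3+aJ+V/(2a).$$
Take the infimum over $a$. □

Part 1 of the theorem follows by substituting $J\le3d$.

For part 2, let $g$ be separable and put $v_e:=\max_{w_e}\mathbb E\,g_e(w_e,b_e)$, so that $V=\sum_ev_e$. Fix an optimal strategy $t\mapsto(w_e(t))_e$, extended arbitrarily to reports of probability zero. Put $Z_e:=g_e(w_e(Y),b_e)$, so that $U=\sum_e\mathbb EZ_e$.

**Lemma B.2.** *For a counting channel, an independent prior and every set $S$ of $s$ voters,*
$$\mathbb E\prod_{e\in S}Z_e\le\binom{d+s}{s}\prod_{e\in S}v_e.\tag3$$
*Consequently $U\ln2\le V+2\sqrt{dV}$.*

**Proof.** Condition on the ballots outside $S$. The report then lies in a fixed set $\mathcal T$ of at most $\binom{d+s}{s}$ values, one for each possible tally of $S$. Hence
$$\prod_{e\in S}Z_e\le\sum_{t\in\mathcal T}\prod_{e\in S}g_e(w_e(t),b_e).$$
By independence, each summand has conditional expectation at most $\prod_{e\in S}v_e$. This proves (3). Next,
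$$\begin{aligned}
2^U&\le\mathbb E\prod_e(1+Z_e)&&\text{“Jensen, and }2^z\le1+z\text{ on }[0,1]\text{”}\\
&\le\sum_{s\ge0}\binom{d+s}{s}\frac{V^s}{s!}&&\text{“(3), and }\textstyle\sum_{|S|=s}\prod_{e\in S}v_e\le V^s/s!\text{”}\\
&=\exp(V)\sum_{i\ge0}\binom di\frac{V^i}{i!}&&\text{“}\textstyle\binom{d+s}{s}=\sum_i\binom di\binom si\text{”}\\
&\le\exp(V)\sum_{i\ge0}\frac{(dV)^i}{(i!)^2}&&\text{“}\textstyle\binom di\le d^i/i!\text{”}\\
&\le\exp\big(V+2\sqrt{dV}\big)&&\text{“}\textstyle\sum_i a_i^2\le(\sum_i a_i)^2\text{ for }a_i\ge0\text{”.}
\end{aligned}$$
Taking logarithms gives the second claim. □

If $V\le d$, Lemma B.2 gives $U-V\le(3/\ln2-1)\sqrt{dV}$. If $V\ge d$, part 1 gives $U-V\le(\sqrt6+1)\sqrt{dV}$. Both constants are below $7/2$, which proves part 2. □

### Appendix C. Proof of Theorem 4.4

**Upper bound.** For $\#\alpha$ we have $V\ge n/M$. Theorem 4.3(2) therefore gives $U/V-1\le\frac72\sqrt{kM/n}$. Applying (3) to single voters gives $U\le kV$.

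**Exposed groups.** Fix one ballot $r_c$ in each category $c$. A *group of type $(s,\ell)$* consists of $s$ voters together with $\ell$ *reserved* categories. These exclude category 1, and nobody outside the group uses them. Each member chooses uniformly among $r_1$ and the $\ell$ ballots $r_c$ in the reserved categories.

The report reveals the group's own tally: the reserved counts are published, and the group's count in category 1 follows by subtraction. We use two types.

- A group of type $(1,\ell)$ contributes $1/(\ell+1)$ to $V$ and $\ell/(\ell+1)$ to $U-V$.
- A group of type $(s,1)$ contributes $s/2$ to $V$. By guessing its majority choice, the adversary obtains a contribution to $U-V$ of at least $\beta_s:=\mathbb E|\mathrm{Bin}(s,\tfrac12)-\tfrac s2|$.

Every other voter contributes a non-negative amount to $U-V$. Szarek's form of Khintchine's inequality [14] says that a sum of $s$ independent fair signs has expected modulus at least $\sqrt{s/2}$. With the central limit theorem, this gives
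$$\beta_s\ge\sqrt{s/8},\qquad\beta_s\sim\sqrt{s/(2\pi)}\quad(s\to\infty).\tag4$$

**Lower bound.** Put $h:=\lfloor k/2\rfloor\ge k/3$ and $\nu:=n/M$. Only the last $h$ categories will be reserved. Voters outside the groups choose uniformly among all ballots in the first $k-h$ categories. There are at least $M/2$ such ballots, so these voters together contribute at most $2\nu$ to $V$.

*Case $2\nu\ge h$.* Use $h$ groups of type $(s,1)$, where $s:=\lfloor2\nu/h\rfloor\ge\nu/h$. There are enough voters, since $hs\le2\nu\le n$. Then $V\le3\nu$ and $U-V\ge h\sqrt{s/8}\ge\sqrt{h\nu/8}$. Hence
$$\frac UV-1\ge\sqrt{\frac{h}{72\nu}}\ge\frac1{15}\sqrt{\frac k\nu}.$$

*Case $2\nu<h$.* Put $G:=\lceil\sqrt{h\nu}\,\rceil$. Then $G\le h$, and also $G\le n$ because $h\nu\le n$. Use $G$ groups of type $(1,\ell)$, where $\ell:=\lfloor h/G\rfloor\ge h/(2G)$. Since $\ell\ge1$ and $\nu\ell\le\nu h/G\le G$,
$$\frac UV-1\ge\frac{G\ell}{2\nu(\ell+1)+G}\ge\frac{G\ell}{4\nu\ell+G}\ge\frac\ell5\ge\frac h{10G}.$$
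Finally $G\le\max\{1,2\sqrt{h\nu}\}$, so
$$\frac UV-1\ge\min\Big\{\frac h{10},\frac1{20}\sqrt{\frac h\nu}\Big\}\ge\frac1{35}\min\Big\{k,\sqrt{\frac k\nu}\Big\}.$$
As $k/\nu=kM/n$, this completes the proof. □

### Appendix D. Proof of Theorem 4.5

For the lower bound, use $d$ groups of type $(\lfloor n/d\rfloor,1)$, and let all remaining voters cast $r_1$. By (4),
$$U-V\ge d\,\beta_{\lfloor n/d\rfloor}\sim\sqrt{dn/(2\pi)}.\tag5$$

For the upper bound, put $\Delta_e:=\frac12\sum_c|\Pr[X_e=c\mid Y]-p_{ec}|$. Given $X_e$, the ballot $b_e$ is independent of $Y$. So $\Delta_e$ is also the total variation distance between the posterior and prior laws of $b_e$. For every voter-additive gain function it follows that
$$U-V\le\sum_e\mathbb E\Delta_e.\tag6$$
Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$, and Theorem 4.2 give
$$\sum_e\mathbb E\Delta_e^2\le\frac{3d}2.\tag7$$

We first bound (6) when $\Sigma$ is well conditioned. Put $\xi_{ec}:=u_c-\mathbb Eu_{X_e}$. Then $|\xi_{ec}|\le2$, $\Sigma=\sum_{e,c}p_{ec}\xi_{ec}\xi_{ec}^\top$ and $\operatorname{tr}\Sigma\le n$.

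**Lemma D.1.** *Fix $k$ and $\gamma,\rho>0$. As $n\to\infty$,*
$$\Pr[X_e=c\mid Y=t]=p_{ec}\Big(1+\xi_{ec}^\top\Sigma^{-1}(t-\mu)+o(n^{-1/2})\Big),$$
*uniformly over independent priors with $\Sigma\succeq\gamma n\,\mathrm{Id}$, over $e$ and $c$, and over $t\in\mathbb Z^d$ with $|t-\mu|\le\rho\sqrt n$.*

**Proof.** We may assume $p_{ec}>0$. Put $\Gamma:=\Sigma/n$, whose eigenvalues lie in $[\gamma,1]$, and $z:=(t-\mu)/\sqrt n$. Define $\psi_f(x):=\sum_ap_{fa}\exp(\mathrm i\,x\cdot\xi_{fa}/\sqrt n)$. Fourier inversion gives
$$n^{d/2}\Pr[Y=t]=(2\pi)^{-d}\int_{[-\pi\sqrt n,\,\pi\sqrt n]^d}\exp(-\mathrm i\,x\cdot z)\prod_f\psi_f(x)\,\mathrm dx.$$
Conditioning on $X_e=c$ replaces the factor $\psi_e(x)$ by $\exp(\mathrm i\,x\cdot\xi_{ec}/\sqrt n)$.

Taylor expansion shows, uniformly for bounded $x$, that $\psi_e(x)=1+o(1)$ and
$$\prod_{f\ne e}\psi_f(x)=\exp(-\tfrac12x^\top\Gamma x)+o(1),$$
$$\sqrt n\big(\exp(\mathrm i\,x\cdot\xi_{ec}/\sqrt n)-\psi_e(x)\big)=\mathrm i\,x\cdot\xi_{ec}+o(1).$$
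The left side of the last equation has modulus at most $4|x|$ everywhere. Moreover $|\psi_f(x)|=|\chi_f(x/\sqrt n)|$ and $|\chi_f|\le\exp(-(1-|\chi_f|^2)/2)$. So (2) gives, throughout the domain of integration,
$$\prod_{f\ne e}|\psi_f(x)|\le\exp\big(\tfrac12-2\gamma|x|^2/\pi^2\big).$$
The tails of the integrals are therefore uniformly small. Writing $\phi$ for the density of $N(0,\Gamma)$, we obtain
$$n^{d/2}\Pr[Y=t]=\phi(z)+o(1),$$
$$n^{(d+1)/2}\big(\Pr[Y=t\mid X_e=c]-\Pr[Y=t]\big)=\xi_{ec}^\top\Gamma^{-1}z\,\phi(z)+o(1).$$
Since $\phi(z)$ is bounded away from zero for $|z|\le\rho$, we may divide and apply Bayes' rule. □

**Lemma D.2.** *Fix $k$ and $\gamma>0$. Uniformly over independent priors with $\Sigma\succeq\gamma n\,\mathrm{Id}$,*
$$\sum_e\mathbb E\Delta_e\le(1+o(1))\sqrt{dn/(2\pi)}.$$

**Proof.** The event $|Y-\mu|>\rho\sqrt n$ has probability at most $\rho^{-2}$. By Cauchy–Schwarz and (7), it contributes at most $\rho^{-1}\sqrt{3dn/2}$ to the sum. By Lemma D.1, its complement contributes at most
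$$\frac12\sum_{e,c}p_{ec}\,\mathbb E\big|\xi_{ec}^\top\Sigma^{-1}(Y-\mu)\big|+o(\sqrt n).$$
For $a\ne0$, the variable $a^\top(Y-\mu)/\sqrt{a^\top\Sigma a}$ has variance 1. It is a sum of independent centred terms bounded by $2/\sqrt{\gamma n}$. By the central limit theorem and uniform integrability, its expected modulus tends to $\sqrt{2/\pi}$, uniformly in $a$ and the prior. Finally, Cauchy–Schwarz gives
$$\sum_{e,c}p_{ec}\sqrt{\xi_{ec}^\top\Sigma^{-1}\xi_{ec}}\le\sqrt{n\operatorname{tr}(\Sigma^{-1}\Sigma)}=\sqrt{nd}.$$
Let $n\to\infty$, and then $\rho\to\infty$. □

**Arbitrary independent priors.** We show that the conclusion of Lemma D.2 holds along any sequence of independent priors. By passing to subsequences, we may assume that every $\omega_{cc'}/n$ converges. Join distinct categories when this limit is positive, and let $\mathcal G_1,\dots,\mathcal G_r$ be the connected components.

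Give each voter a *home*, namely a component most likely to contain $X_e$. Say that the voter *strays* if $X_e$ lies elsewhere, and let $\eta_e$ be the probability of this. Then
$$\eta_e\le1-\sum_i\Pr[X_e\in\mathcal G_i]^2.$$
The right side is the sum of $p_{ec}p_{ec'}$ over ordered pairs in different components. Hence $\eta:=\sum_e\eta_e=o(n)$.

Let $O_e:=X_e$ if $e$ strays and $O_e:=\star$ otherwise, and put $O:=(O_e)_e$. Write $\delta(\cdot\,;\cdot)$ for the total variation distance between a joint law and the product of its marginals. Its conditional version is averaged over the conditioning variable. Then
$$\mathbb E\Delta_e=\delta(X_e;Y)\le\delta(O_e;Y)+\delta(X_e;Y\mid O_e)\le\delta(O_e;Y)+\delta(X_e;Y\mid O).\tag8$$
The first inequality is the triangle inequality through the law $\Pr[X_e=c]\Pr[Y=t\mid O_e=O_e(c)]$. The second holds because, given $O_e$, the other coordinates of $O$ are independent of $X_e$.

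To bound the first term in (8), let $Q$ be the joint law of $(O_e,Y)$ and $Q'$ the product of its marginals. They have the same $Y$-marginal, and each gives mass $\eta_e$ to $\{O_e\ne\star\}$. Cauchy–Schwarz and the standard inequality $\sum(\sqrt Q-\sqrt{Q'})^2\le\mathrm{KL}(Q\|Q')$ give
$$\delta(O_e;Y)\le\sum_{o\ne\star}\sum_t|Q(o,t)-Q'(o,t)|\le2\sqrt{\eta_e\,I(b_e;Y)}.$$
By Theorem 4.2, these terms sum to at most $2\sqrt{3d\eta}=o(\sqrt n)$.

For the second term, condition on $O$. The voters who stay at home form independent elections, one on each $\mathcal G_i$, with $n_i$ voters say. Observing $Y$ is equivalent to observing their separate tallies. Voters who stray, and components with a single category, contribute nothing.

By Markov's inequality, with probability $1-o(1)$ at most $\sqrt{n\eta}$ voters stray. On this event, for $c,c'\in\mathcal G_i$, the weight of the pair in the $i$th election is at least
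$$\omega_{cc'}-\eta-\sqrt{n\eta}.$$
Indeed, voters with another home account for at most $\eta$ of $\omega_{cc'}$, each straying voter accounts for at most 1, and conditioning on staying at home only increases the remaining terms.

So there is a $\gamma>0$ such that, for large $n$, every component with at least two categories is connected by pairs of weight at least $\gamma n$. In particular $n_i\ge\gamma n$. Applying (1) and Cauchy–Schwarz along paths to the omitted category shows that this election's covariance is at least $(\gamma n_i/d^2)\,\mathrm{Id}$. Lemma D.2 now bounds the conditional sum by
$$(1+o(1))\sum_i\sqrt{\frac{n_i(|\mathcal G_i|-1)}{2\pi}}\le(1+o(1))\sqrt{\frac{dn}{2\pi}}.$$
On the remaining event, of probability $o(1)$, the conditional prior is still independent. There (7) bounds the conditional sum by $\sqrt{3dn/2}$. Together with (5), (6) and (8), this proves Theorem 4.5. □

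### Appendix E. Proof of Theorem 5.3

*Part 1.* For $\alpha^j$ we have $V\ge j/m$, so Theorem 4.3(1) gives the upper bound.

For the lower bound, let $j$ voters choose fairly between candidates 1 and 2, and let the others choose fairly between 1 and 3. Then $V=j/2$. The first $j$ voters form a group of type $(j,1)$, so targeting them gives $U\ge j/2+\sqrt{j/8}$ by (4).

*Part 3.* If every $p_{ec}\ge\varepsilon$, then $\Sigma\succeq\varepsilon^2n\,\mathrm{Id}$ by (1). Lemma D.1 gives $\max_e\Delta_e=O(n^{-1/2})$ on the event $|Y-\mu|\le\rho\sqrt n$, for each fixed $\rho$. This event has probability at least $1-\rho^{-2}$, so $\mathbb E\max_e\Delta_e\to0$ uniformly over these priors.

For both $\alpha$ and $\neg\alpha$ we have $U-V\le\mathbb E\max_e\Delta_e$ and $V\ge1/m$. Both leakages therefore tend to 1.

*Part 2.* Fix $0<\varepsilon<1/m$. Priors with every $p_{ec}\ge\varepsilon$ have just been dealt with. For any other prior, the gain function $\neg\alpha$ has $V\ge1-\varepsilon$ and $U\le1$. Hence
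$$\limsup_{n\to\infty}\mathcal L_{\neg\alpha}[\mathcal I,T]\le\frac1{1-\varepsilon},$$
and $\varepsilon$ can be taken arbitrarily small.

When $m=2$, the questions $\alpha$ and $\neg\alpha$ coincide after relabelling the actions. When $m\ge3$, part 1 with $j=1$ shows that the uniform law fails for $\alpha$. □
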